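\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\V}{\mathcal V}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Bx}{\operatorname{Box}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The size of the choice set and the information in a trip
in the perturbed utility route choice model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The perturbed utility route choice (PURC) model generates its own choice set. We study how large this set is and how much an observed trip reveals. On any network with randomly perturbed link lengths, the predicted flow is a mixture of routes whose expected number is at most linear in trip length. On a random grid, a trip of length $n$ activates $n^{7/5+o(1)}$ links in a band of width $n^{4/5+o(1)}$. The same exponent governs estimation: the local minimax squared error from a large number $N$ of trips is $1/(Nn^{7/5+o(1)})$. Existing trip-level estimators have sandwich variance of order $1/(Nn)$. A regression that uses only the shortest cycles in the choice set attains the optimal rate.
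\end{abstract}

\section{Introduction}

This paper develops a large-network theory for the perturbed utility route choice (PURC) model of \citet{FPR}. A main attraction of the model is that the analyst specifies no choice set. The traveler's optimal flow may vanish on most links, and the remaining \emph{active} links form an endogenous choice set.

\citet{FNRY} build their trip-level estimator, microPURC, on this set. They find that it is small and grows with distance, and they use its sparsity to explain why their estimator scales. Their theory holds the network fixed, which leaves two questions open. Does the choice set stay manageable as networks and trips grow? Does the estimator extract the information in a long trip? We show that the two questions are linked.

First, suppose link lengths are subject to random perturbations. Then on every network, the expected number of independent cycles in the choice set is at most a constant times the expected number of links on the chosen route (Theorem~\ref{thm:rank}). Neither the size nor the topology of the network enters the bound.

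Second, we find the exact growth exponents on a grid with random costs (Theorem~\ref{thm:grid}). For a trip of length $n$, up to factors $n^{o(1)}$,
\[
\text{active links}=n^{7/5},\qquad \text{width}=n^{4/5},\qquad
\text{flow share on the observed route}=n^{-2/5}.
\]
These hold for both the quadratic and the entropic perturbation. The hard part is the upper bound on the number of active links. It must count links with arbitrarily small flow, which have almost no effect on the traveler's objective.

Third, we show that the information in a trip is governed by the size of the choice set, whereas the precision of microPURC is governed by the length of the route (Theorem~\ref{thm:est}). On the grid we obtain matching upper and lower bounds (Theorem~\ref{thm:minimax}). There, microPURC needs $n^{2/5+o(1)}$ times as many trips as necessary, and a simple change to its regression removes the loss.

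\subsection{Literature review}

\paragraph{Choice sets and PURC}
Choice set generation is a central difficulty for path-based models \citep{Prato}. Recursive logit avoids it by giving all routes positive probability \citep{FFK}, and PURC by allowing corner solutions. Sensitivity and duality for PURC are studied by \citet{FSens} and \citet{FS}. Besides microPURC, individual choices can be fitted with the convex Fenchel--Young estimator \citep{LYL}. To our knowledge, this literature contains no bound on the growth of the active set and no theory of efficiency in terms of trip length.

\paragraph{Sparse regularized transport}
\citet{ES} show that quadratically regularized flows on a fixed graph solve the unregularized problem when the penalty is small enough. \citet{WX} and \citet{GN} give rates for the support of continuous transport plans as the penalty vanishes. Here the penalty is fixed, the network grows, and the sparsity comes from random costs. Theorem~\ref{thm:rank} is a smoothed analysis in the sense of \citet{ST}. Its proof adapts the integration by parts used to compute degrees of freedom in constrained regression \citep{Stein,MW}.

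\paragraph{Last passage percolation}
Without the perturbation, our grid is exponential last passage percolation. The closest result is due to \citet{BGHH}: the best $k$ disjoint paths lose $k^{5/3}n^{1/3}$ in total weight and occupy a band of width $k^{1/3}n^{2/3}$. This suggests our exponents. It does not bound the support of a PURC flow, whose routes overlap, carry unequal flows and are not fixed in number. Our proof uses estimates of \citet{Joh}, \citet{LR} and \citet{Shen}, and adapts the random walk comparison of \citet{BBS}.

\subsection{Layout}
Section~\ref{sec:setup} describes the model, Section~\ref{sec:size} treats the choice set, and Section~\ref{sec:est} treats estimation. Section~\ref{sec:end} discusses the scope of the results. All proofs are in the Appendix.

\section{Model setup}\label{sec:setup}

Consider a finite directed network with link set $\mathcal L$ and incidence matrix $A$. Parallel links are allowed. Let $b$ encode one unit of demand from an origin to a destination. Given link costs $c$, the traveler chooses the flow
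\[
x=\operatorname*{argmin}_{x\ge0,\ Ax=b}\ c^\top x+F(x),\qquad F(x)=\sum_{e\in\mathcal L}F_e(x_e).
\]
Each $F_e$ is twice continuously differentiable, with $F_e(0)=F_e'(0)=0$ and $F_e''>0$. We assume that costs are positive or that the network is acyclic. Then $x$ contains no directed cycle and is a mixture of routes.

The observed route has link indicator $y$. As in \citet{FNRY}, it is drawn by the Markov walk that leaves each node along a link with probability proportional to its flow, so that $\E[y\mid c]=x$. Thus $\norm{x}_1$ is the expected number of links on the route. The expected share of the predicted flow that lies on the observed route is $\norm{x}^2/\norm{x}_1$, where $\norm{\cdot}$ is the Euclidean norm.

\subsection{Optimizing behavior}

The choice set is $\A=\{e:x_e>0\}$, and a route is \emph{active} if all its links are in $\A$. Every active link lies on an active route. By the first-order condition, every active route minimizes the marginal cost $c+\nabla F(x)$ among all routes.

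Let $P$ be the orthogonal projection onto the circulations supported on $\A$. Then
\begin{equation}\label{eq:foc}
P(c+\nabla F(x))=0 .
\end{equation}
The rank of $P$ is the number of independent cycles in the choice set. By Carath\'eodory's theorem, $x$ is a mixture of at most $1+\rank P$ routes, and these routes cover $\A$.

We use the following version of the sensitivity formula of \citet{FSens}. It does not require the active set to be locally constant.

\begin{lemma}\label{lem:sens}
Let the marginal cost $g(x,\xi)=c(\xi)+\nabla F(x;\xi)$ be continuously differentiable in $x$ and a scalar $\xi$. Then the optimal flow is locally Lipschitz in $\xi$. Wherever it is differentiable,
\[
\dot x=-\Gamma\,\partial_\xi g,\qquad \Gamma=(P\,\nabla^2F\,P)^+ .
\]
If $F(x)=\lambda\norm{x}^2/2$, then $\Gamma=P/\lambda$.
\end{lemma}

\section{The size of the choice set}\label{sec:size}

\subsection{Arbitrary networks}

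No bound in terms of trip length holds for all costs. With $p$ identical parallel links, the trip has one link and $\rank P=p-1$. We therefore perturb the link lengths, scaling the cost and the perturbation of each link by a common factor.

\begin{assumption}\label{as:smooth}
For each link, $c_e=\exp(\xi_e)\bar c_e$ and $F_e=\exp(\xi_e)\bar F_e$, where:
\begin{itemize}
\item[a)] $\bar c_e>0$, and $\bar F_e''\le\lambda\bar c_e$ on $[0,1]$.
\item[b)] Given the other shocks, $\xi_e$ has a continuously differentiable density $f$ on $\mathbb R$ with $f'\le af$.
\end{itemize}
\end{assumption}

Item a) holds in the usual length-weighted specification if the cost per kilometer is bounded below. Item b) holds for independent gamma factors with shape $a$, and it allows dependence across links.

\begin{theorem}\label{thm:rank}
Under Assumption~\ref{as:smooth}, on every network,
\[
\E[\rank P]\le\lambda a\,\E\norm{x}_1 .
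\]
\end{theorem}

Hence, if the chosen route has $n$ links on average, the exact PURC prediction is a mixture of at most $1+\lambda an$ routes on average. The linear order is attained by a chain of $n$ identical pairs of parallel links with i.i.d.\ gamma factors.

\subsection{Long trips on a grid}

To count links, and later to study estimation, we consider networks that offer both local and long-range alternatives. A \emph{town} is a pair of parallel links, such as a main street and a bypass. The other links are \emph{roads}.

\begin{assumption}\label{as:towns}\
\begin{itemize}
\item[a)] The network is acyclic, no link belongs to two towns, and every route passes through exactly $m\ge1$ towns.
\item[b)] Road costs are constants. The two links of town $v$ cost
\[
\bar c_v-\omega_v+(\Delta_v)_+\quad\text{and}\quad \bar c_v-\omega_v+(-\Delta_v)_+ .
\]
The $\bar c_v$ are constants, the $\omega_v$ are standard exponential, and the $\Delta_v$ have density $\frac12\exp(-|\Delta|)$. All these variables are independent.
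\end{itemize}
\end{assumption}

Here $\omega_v$ is the reward from the better way through the town, and $|\Delta_v|$ is the extra cost of the other way. A common shift of all town costs leaves the flow unchanged, so their sign plays no role. We write $X_v$ for the total flow through town $v$ and call $v$ active if $X_v>0$.

The \emph{grid of size $n$} has one town for each $v\in\{0,\dots,n\}^2$. Roads lead from the exit of $v$ to the entries of $v+(1,0)$ and $v+(0,1)$. All road costs are equal, and so are all $\bar c_v$. The trip runs from the entry of $(0,0)$ to the exit of $(n,n)$, so $m=2n+1$. The \emph{width} $W$ of the choice set is the largest value of $|v_1-v_2|$ over active towns.

An event holds \emph{with overwhelming probability} if its complement has probability $O(n^{-q})$ for every fixed $q$.

\begin{theorem}\label{thm:grid}
On the grid, let Assumption~\ref{as:towns} hold, and let $\lambda_0\le F_e''\le\lambda$ on $[0,1]$ for fixed $\lambda_0,\lambda>0$. For every $\varepsilon>0$, with overwhelming probability,
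\begin{gather*}
n^{7/5-\varepsilon}\le|\A|\le n^{7/5+\varepsilon},\qquad
n^{4/5-\varepsilon}\le W\le n^{4/5+\varepsilon},\\
n^{-2/5-\varepsilon}\le\norm{x}^2/\norm{x}_1\le n^{-2/5+\varepsilon}.
\end{gather*}
\end{theorem}

\paragraph{Intuition for the exponents}
Suppose the traveler spreads over $k$ corridors of width $w$. The perturbation costs about $n/k$. Confinement to a corridor costs about $n/w$ in forgone rewards. Reaching the outer corridors costs about $(kw)^2/n$. The three terms balance at $k=w=n^{2/5}$, which gives $nk=n^{7/5}$ links in a band of width $kw=n^{4/5}$.

The upper bound on $|\A|$ needs a different idea. Where little flow passes, an active route must be almost optimal for the unperturbed costs, at many scales simultaneously. Few towns lie on such paths. Regions where much flow passes have small area, because the total flow is one.

\section{Estimation}\label{sec:est}

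We now estimate the coefficient $\theta$ of one attribute $z$.

\begin{assumption}\label{as:est}\
\begin{itemize}
\item[a)] $F(x)=\lambda\norm{x}^2/2$ with $\lambda$ fixed.
\item[b)] Costs are $c(\theta)=c^0+(\theta-\theta_0)z$, where the network and $c^0$ satisfy Assumption~\ref{as:towns}. The attribute $z$ is zero on roads. On town links its entries are i.i.d.\ uniform on $\{-1,1\}$ and independent of $c^0$.
\item[c)] We observe $N$ i.i.d.\ pairs $(y,Z)$, where $Z=(c^0-\theta_0z,\ z)$ and $y$ is drawn from the optimal flow $x(\theta)$ at costs $c(\theta)=Z(1,\theta)^\top$.
\end{itemize}
\end{assumption}

The distribution of $Z$ is held fixed as $\theta$ varies. At $\theta_0$, the sandwich variance of microPURC \citep[Theorem~3]{FNRY} is $\sigma^2_{\rm micro}/N$, where
\[
\sigma^2_{\rm micro}=S/H^2,\qquad H=\E[z^\top Pz],\qquad S=\lambda^2\,\E[(z^\top P(y-x))^2].
\]
Since $P(y-x)=y-x$, the Fenchel--Young estimator and nonlinear least squares have the same sandwich variance in this design.

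The microPURC regression applies \eqref{eq:foc} to all active cycles. We keep only the shortest. Let $\chi_v$ be the vector with entries $+1$ and $-1$ on the two links of town $v$. Call $v$ \emph{split} if both links are active, and let $\V(\theta)$ be the set of split towns. At the true $\theta$,
\[
\E[\chi_v^\top(c(\theta)+\lambda y)\mid Z]=0\qquad\text{for }v\in\V(\theta).
\]
This moment condition uses only \eqref{eq:foc} and $\E[y\mid Z]=x$. It defines the \emph{short-cycle estimator} $\hat\theta$ as follows.

\begin{itemize}
\item[] Step 1: On the first half of the sample, find a root $\tilde\theta$ of the nondecreasing function $\theta\mapsto\sum_i z_i^\top(y_i-x_i(\theta))$. This is the Fenchel--Young estimator.
\item[] Step 2: On the second half, let $\hat\theta$ minimize
$\sum_i\sum_{v\in\V_i(\tilde\theta)}\bigl(\chi_v^\top(c_i(\theta)+\lambda y_i)\bigr)^2$.
\end{itemize}

Write $\Lambda=|\mathcal L|$ and $\Theta=\{\theta:|\theta-\theta_0|\le\Lambda^{-3}\}$. With expectations taken at $\theta_0$, define
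\[
\Omega=\E\sum_vX_v^2,\qquad \mathcal J=\E\sum_e\frac{P_{ee}}{x_e+N^{-2}} .
\]
The quantity $\Omega$ is the expected number of towns shared by two routes drawn from the same flow. Hence $m^2/\Omega$ is an effective number of towns in the choice set.

\begin{theorem}\label{thm:est}
Consider any sequence of networks satisfying Assumption~\ref{as:est}, with $\Lambda\to\infty$ and $N\ge\Lambda^{10}$. The following hold for large $\Lambda$, with a constant $C$ that depends only on $\lambda$.
\begin{itemize}
\item[1.] $(m-\Omega)/(4m^2)\le\sigma^2_{\rm micro}\le C/m$.
\item[2.] Uniformly in $\theta\in\Theta$, we have $\hat\theta-\theta=O_p\bigl((Nm^2/\Omega)^{-1/2}\bigr)$.
\item[3.] For every estimator, there is a $\theta\in\Theta$ at which its error is at least $(CN\mathcal J)^{-1/2}$ with probability at least $1/4$. The town links contribute at most $C\,\E|\A|\log N$ to $\mathcal J$.
\end{itemize}
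\end{theorem}

In a network made only of towns, the information in a trip thus lies between the effective size and the actual size of the choice set, up to constants and a logarithm. On the grid, Theorem~\ref{thm:grid} shows that the two sizes have the same exponent, and its proof also lets us control the roads.

\begin{theorem}\label{thm:minimax}
On the grid, let Assumption~\ref{as:est} hold with $\Lambda^{10}\le N\le\Lambda^{q}$ for some fixed $q$. For every $\varepsilon>0$, the following hold as $n\to\infty$.
\begin{itemize}
\item[1.] $\sigma^2_{\rm micro}$ is of exact order $1/n$.
\item[2.] Uniformly in $\theta\in\Theta$, we have $\hat\theta-\theta=O_p(N^{-1/2}n^{-7/10+\varepsilon})$.
\item[3.] For every estimator, there is a $\theta\in\Theta$ at which its error is at least $N^{-1/2}n^{-7/10-\varepsilon}$ with probability at least $1/4$.
\end{itemize}
\end{theorem}

\paragraph{Intuition for the gain}
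The microPURC score $\lambda z^\top(y-x)$ collects noise from nearly every town on the route, because the choice among long corridors is random. The split towns alone supply a fixed fraction of the signal $H$, yet the route visits only $O(\Omega)$ of them on average. Dropping the long cycles therefore keeps the order of the signal and removes most of the noise.

\section{Concluding remarks}\label{sec:end}

We have shown that a PURC prediction needs few routes on any network with perturbed link lengths. On a random grid, we have determined the growth of the choice set and shown that it sets the optimal rate of estimation.

Theorem~\ref{thm:rank} applies to all networks, and Theorem~\ref{thm:est} to a class with no geometric restriction. The exponent $7/5$ is proved only for the grid with exponential rewards. We expect it for other light-tailed continuous distributions, but not for networks dominated by a few motorways. The Danish figures of \citet{FNRY} suggest slower growth. The condition $N\ge\Lambda^{10}$ comes from crude remainder bounds, and it remains open whether the same rate holds for a few long trips. Finally, the efficiency comparison assumes a correctly specified model and accurately recorded local choices.

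\appendix
\section{Appendix}

Section~\ref{app:not} lists notation. Sections~\ref{app:rank} and~\ref{app:grid} prove Theorems~\ref{thm:rank} and~\ref{thm:grid}, and Section~\ref{app:est} proves Theorems~\ref{thm:est} and~\ref{thm:minimax}. The constant $C$ may change from line to line.

\subsection{Index of notation}\label{app:not}

\begin{tabular}{ll}
$\A$, $P$, $W$ & Active links, projection onto their circulations, width\\
$X_v$, $\V$ & Flow through town $v$, set of split towns\\
$m$, $\Lambda$, $N$ & Towns per route, links in the network, trips\\
$t(v)$, $s(v)$ & Time $v_1+v_2$ and position $v_1-v_2$ of a town\\
$T$, $G$ & Best path reward without and with the first town\\
$r$, $M$ & $\log^2n$ and the ratio between successive scales\\
$k_i$, $\ell_i$ & Width $M^i$ and duration $k_i^{3/2}$ of scale $i$\\
$\mu(B)$ & Probability, given $x$, that the route visits the set $B$
\end{tabular}

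\subsection{The projection matrix}\label{app:rank}

\begin{proof}[Proof of Lemma~\ref{lem:sens}]
Let $x,x'$ be optimal at $\xi,\xi'$. Adding the optimality conditions gives $(g(x,\xi)-g(x',\xi'))^\top(x-x')\le0$. Since $g$ is strongly monotone on $[0,1]^{\mathcal L}$, locally uniformly in $\xi$, the flow is locally Lipschitz.

At a point of differentiability, an inactive coordinate is at its minimum and has derivative zero. Also $A\dot x=0$, so $\dot x=P\dot x$. Active links stay active nearby, so $Pg=0$ holds nearby with $P$ held fixed. Differentiating gives $P\nabla^2FP\dot x=-P\partial_\xi g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
The matrix $\Gamma$ is positive semidefinite, and
\[
\rank P=\operatorname{tr}(\nabla^2F\,\Gamma)=\sum_eF_e''\,\Gamma_{ee}\le\lambda\sum_ec_e\Gamma_{ee}.
\]
By Lemma~\ref{lem:sens}, almost surely $-\partial x_e/\partial\xi_e=(c_e+F_e')\Gamma_{ee}\ge c_e\Gamma_{ee}$. Condition on the other shocks. Since $0\le x_e\le1$, integration by parts gives
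\[
\int_\alpha^\beta-\frac{\partial x_e}{\partial\xi_e}f\le f(\alpha)+\int_\alpha^\beta x_ef'\le f(\alpha)+a\int_\alpha^\beta x_ef .
\]
Let $\beta\to\infty$, and let $\alpha\to-\infty$ along a sequence with $f(\alpha)\to0$. This gives $\E[c_e\Gamma_{ee}]\le a\E x_e$. Sum over $e$.
\end{proof}

\subsection{The choice set on the grid}\label{app:grid}

Extend the i.i.d.\ rewards $\omega$ to $\mathbb Z^2$. Paths are up-right sequences of towns. The reward $\omega(\gamma)$ of a path is the sum over its towns except the first. Let $T(u,v)$ be the largest reward from $u$ to $v$, and put $G(u,v)=\omega_u+T(u,v)$. Maximizing paths are \emph{geodesics}.

A path has a \emph{duration} $L$ and a \emph{displacement} $h$, the changes in $t$ and $s$ along it. Its \emph{slope} is $h/L$, its \emph{chord} is the line segment between its endpoints, and its \emph{deficit} is
\[
D(\gamma)=2L-\frac{h^2}{2L}-\omega(\gamma).
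\]
We use two known results.

\begin{fact}[\citealp{Joh}; \citealp{LR}, Theorem~2]\label{f:tail}
Let $G$ be taken between opposite corners of a rectangle with $p$ columns and $q$ rows, where $p/q$ lies in a fixed compact subset of $(0,\infty)$. Then for all $\alpha\ge0$,
\[
\Pr\bigl[|G-(\sqrt p+\sqrt q)^2|\ge\alpha(p+q)^{1/3}\bigr]\le C\exp(-\alpha/C).
\]
\end{fact}

The cited theorem covers deviations up to order $p+q$. Larger ones follow from a union bound over paths.

\begin{fact}[\citealp{Shen}, Section~2, Theorem~2.1 and Remark~2.2]\label{f:bus}
Fix $\rho\in(0,1)$. Almost surely, every point starts an infinite geodesic with direction $((1-\rho)^2,\rho^2)$, and $B^\rho(u,v)=\lim_w[G(u,w)-G(v,w)]$ exists as $w\to\infty$ in that direction. The increments $B^\rho(v,v+(1,0))$ and $B^\rho(v,v+(0,1))$ are exponential with rates $1-\rho$ and $\rho$. If $\rho<\rho'$ and a down-right lattice path is cut in two, the increments of $B^\rho$ along the first part and of $B^{\rho'}$ along the second are all mutually independent.
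\end{fact}

Put $r=\log^2n$. Let $\mathcal R$ be the event that, for all distinct $u\le v$ in $[-n,2n]^2$,
\begin{equation}\label{eq:R}
-\frac{2h^4}{L^3}-rL^{1/3}\le T(u,v)-2L+\frac{h^2}{2L}\le rL^{1/3}.
\end{equation}
This event has overwhelming probability. For $|h|\le0.98L$, apply Fact~\ref{f:tail}, whose centering is $L+\sqrt{L^2-h^2}+O(1)$. For $|h|>0.98L$, the lower bound follows from $T\ge0$. The upper bound follows by enlarging the rectangle to sides $L$ and $0.01L$, with centering $1.21L+O(1)$. On $\mathcal R$, each reward used below is $O(r)$.

Fix a large integer $I$. Let $M$ be the largest power of $4$ with $M^I\le n^{2/5}$, and put $k_i=M^i$ and $\ell_i=k_i^{3/2}$. Constants may depend on $I,\lambda_0,\lambda$, and $n$ is large. In particular, $M$ exceeds any fixed power of $r$. Below, $(k,\ell)$ denotes any $(k_i,\ell_i)$ with $1\le i\le I$.

We record three tools. First, cut a path with slope $\sigma$ into pieces with durations $L_j$ and slopes $\sigma_j$. On $\mathcal R$, the upper bound in \eqref{eq:R}, applied to each piece, gives
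\begin{equation}\label{eq:bend}
\tfrac12\sum_jL_j(\sigma_j-\sigma)^2\le D(\gamma)+r\sum_jL_j^{1/3}.
\end{equation}
Taking two pieces shows that the position of the path differs from that of its chord by at most
\begin{equation}\label{eq:chord}
\sqrt{2L\,(D(\gamma)+2rL^{1/3})}.
\end{equation}
Second, consider a geodesic with duration in $[\ell/2,4\ell]$ and absolute slope at most $r^6k^{-1/2}$. On $\mathcal R$, by \eqref{eq:R} and \eqref{eq:chord},
\begin{equation}\label{eq:geo}
\text{its deficit is at most }2r\sqrt k\text{, and it stays within }rk\text{ of its chord.}
\end{equation}
Third, let $\gamma$ be part of an active route, and let $\gamma'$ be any path with the same endpoints. Active routes minimize marginal cost, and $0\le F_e'(x_e)\le\lambda x_e$. Sending $\gamma'$ through the cheaper link of each town gives
\begin{equation}\label{eq:opt}
\omega(\gamma)\ge\omega(\gamma')-2\lambda\sum_{w\in\gamma'}X_w .
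\end{equation}

\subsubsection*{Spreading the flow}

\begin{lemma}\label{lem:lens}
On $\mathcal R$, let towns $u\le v$ be separated by duration $L\ge\ell$ and slope $|\sigma|\le r^2k^{-1/2}$. There is a random path from $u$ to $v$ that always has deficit at most $CrL/k$ and stays within $3rLk^{-1/2}$ of its chord. Its visit probabilities $\pi_w$ satisfy
\[
\sum_t\max_{t(w)=t}\pi_w\le r^2\ell .
\]
\end{lemma}

\begin{proof}
Cut the time interval into $p=\lfloor L/\ell\rfloor$ pieces with durations in $[\ell,2\ell]$. Draw $U$ uniformly from $[0,1]$. At the $j$th cutting time, $0\le j\le p$, take the town nearest to the chord shifted by $Uk\min(j,p-j)$. Join these towns by geodesics.

The slopes of the pieces are within $2k^{-1/2}$ of $\sigma$. The total deficit is the sum of their deficits plus $\frac12\sum L_j(\sigma_j-\sigma)^2$. The first two claims now follow from \eqref{eq:geo}.

At a given time in piece $j$, $0\le j<p$, the position is within $rk+1$ of an affine function of $U$ with slope at least $k\min(j,p-j-1)$. Hence $\pi_w\le Cr/(1+\min(j,p-j-1))$. The sum over times is at most $Cr\ell\log n\le r^2\ell$.
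\end{proof}

\begin{lemma}\label{lem:global}
On $\mathcal R$, every active route has deficit at most $Cr^2n^{3/5}$. Moreover, $W\le Crn^{4/5}$ and $\norm{x}^2\le Cr^2n^{3/5}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:lens} to the whole trip with $k=k_I$, which is of order $n^{2/5}$. The flows $X_w$ sum to one at each time, so $\sum_w\pi_wX_w\le r^2\ell$. Averaging \eqref{eq:opt} over the random path proves the first claim, and \eqref{eq:chord} gives the second.

The random path, sent through the cheaper town links, also defines a feasible flow. Up to an additive constant, its linear cost is its mean deficit. Its perturbation is at most $\lambda\sum\pi_w^2\le\lambda r^2\ell$. With the same constant, the linear cost of $x$ is at least $-r(2n)^{1/3}$ by \eqref{eq:R}. Optimality gives $\lambda_0\norm{x}^2/2\le F(x)\le Cr^2n^{3/5}$.
\end{proof}

\subsubsection*{Regions with much flow}

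Given the scale $k$, define
\[
\Bx(v,L)=\{w:|t(w)-t(v)|\le L,\ |s(w)-s(v)|\le r^5Lk^{-1/2}\}.
\]
Call town $v$ \emph{quiet at scale $k$} if
\[
\mu(\Bx(v,L))\le\frac{L}{Mk^{5/2}}\qquad\text{for all }\ell\le L\le2n,
\]
and \emph{busy} otherwise. Note that the flows $X_w$ in a set $B$ sum to at most $\mu(B)$ at any one time.

\begin{lemma}\label{lem:busy}
On $\mathcal R$, the towns that are busy at scale $k$ are covered by rectangles in the $(t,s)$ plane, each of width at least $k$, with total area at most $r^6Mnk^2$. At any one time, at most $r^6Mk^{5/2}$ towns are busy at scale $k$.
\end{lemma}

\begin{proof}
For each $L=2^j\ell\le4n$, $j\ge0$, tile the plane by rectangles of duration $L$ and width $w=r^5Lk^{-1/2}$. Call a tile heavy if $\mu\ge L/(18Mk^{5/2})$ on it. For one of these $L$, any given busy town lies in a heavy tile or in one of its eight neighbors.

Fix $L$ and an active route. There are at most $Cn/L$ time slabs of tiles. If the positions of the route span $h_j$ in slab $j$, it visits at most $3+h_j^2/w^2$ tiles there. Cut the route at the slab boundaries and at its extreme positions in each slab. By \eqref{eq:bend} and Lemma~\ref{lem:global},
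\[
\sum_j\frac{h_j^2}{2L}\le Cr^2n^{3/5}+CrnL^{-2/3}\le\frac{Cr^2n}{k}.
\]
So each active route visits at most $Cn/L$ tiles, and the values of $\mu$ on the tiles sum to at most $Cn/L$. There are therefore at most $CMnk^{5/2}/L^2$ heavy tiles, with total area at most $Cr^5Mnk^2$.

Within one slab, a route visits at most $2+L/w\le3\sqrt k$ tiles. The heavy tiles of that slab thus have total width at most $Cr^5Mk^{5/2}$. Both claims follow by adding the neighbors and summing over the $O(\log n)$ values of $L$.
\end{proof}

\subsubsection*{Regions with little flow}

\begin{lemma}\label{lem:straight}
On $\mathcal R$, let an active route pass through a town $v$ that is quiet at scale $k$. Then $2\ell\le t(v)\le2n-2\ell$, and the route stays within $r^3k$ of position $s(v)$ at all times within $2\ell$ of $t(v)$.
\end{lemma}

\begin{proof}
Let $J_0=[t(v)-2\ell,t(v)+2\ell]\cap[0,2n]$. Choose integer intervals $J_0\subset J_1\subset\dots\subset J_p=[0,2n]$ whose durations satisfy $L_{j+1}\le2L_j$, with $p=O(\log n)$. We show by downward induction that the route has deficit at most $C_0r^2L_j/k$ on $J_j$, for a fixed $C_0\ge1$. For $j=p$ this is Lemma~\ref{lem:global}.

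Suppose the bound holds for all indices above $j$. By \eqref{eq:bend} with at most three pieces, the slopes on consecutive intervals among $J_j,\dots,J_p$ differ by at most $Crk^{-1/2}$. The slope on $J_p$ is zero, so all these slopes are at most $r^2k^{-1/2}$ in absolute value. By \eqref{eq:chord} on $J_{j+1}$, the route stays within $4r^2L_jk^{-1/2}$ of $s(v)$ on $J_j$.

The random path of Lemma~\ref{lem:lens} between the route's endpoints on $J_j$ therefore lies in $\Bx(v,L_j)$. Averaging \eqref{eq:opt} bounds the deficit on $J_j$ by
\[
\frac{CrL_j}{k}+2\lambda r^2\ell\,\frac{L_j}{Mk^{5/2}}\le\frac{r^2L_j}{k}.
\]
This completes the induction, and the step $j=0$ gives the claim on positions. If $J_0$ contained $0$ or $2n$, then $\Bx(v,2\ell)$ would contain an endpoint of the trip. It would have $\mu=1$, although $v$ is quiet.
\end{proof}

We now define events that depend on the rewards alone. Let $2\le i\le I$, and write $(k,\ell)=(k_i,\ell_i)$ and $(k',\ell')=(k_{i-1},\ell_{i-1})$. Let $v_j^\pm$ be the point at time $t(v)\pm2\ell'$ and position $s(v)+2j$. Call points $u^\pm$ \emph{admissible} if they are at times $t(v)\pm\ell$ and within $r^3k$ of position $s(v)$.

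Let $\mathcal E_i(v)$ be the event that, for some admissible $u^\pm$ and some $|j^\pm|\le r^3k'$,
\begin{equation}\label{eq:arm}
G(u^-,v_j^-)+G(v_j^+,u^+)\le G(u^-,v_{j^-}^-)+G(v_{j^+}^+,u^+)+r^2\sqrt{k'}
\quad\text{for all }|j|\le k .
\end{equation}
In this definition, $G$ is restricted to paths within $r^4k$ of position $s(v)$. By \eqref{eq:geo}, the restriction has no effect on $\mathcal R$. It ensures that $\mathcal E_i(v)$ depends only on rewards in the region
\begin{equation}\label{eq:region}
2\ell_{i-1}\le|t-t(v)|\le\ell_i,\qquad|s-s(v)|\le r^4k_i .
\end{equation}

\begin{lemma}\label{lem:arm}
On $\mathcal R$, if $v$ is active and quiet at scales $k_{i-1}$ and $k_i$, then $\mathcal E_i(v)$ holds.
\end{lemma}

\begin{proof}
Take an active route through $v$. By Lemma~\ref{lem:straight} at both scales, it passes through admissible points $u^\pm$ and through points $v^\pm_{j^\pm}$ with $|j^\pm|\le r^3k'$. Compare it with the path that joins $u^-,v_j^-,v_j^+,u^+$ by geodesics.

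By \eqref{eq:geo}, this path lies in $\Bx(v,\ell)$ at scale $k$. The flows along it therefore sum to at most $(2\ell+1)/(Mk)\le\sqrt{k'}$. Between times $t(v)\pm2\ell'$, it earns at least $8\ell'-2r\sqrt{k'}$, while the route earns at most $8\ell'+2r\sqrt{k'}$. The differences between $T$ and $G$ are $O(r)$. Hence \eqref{eq:opt} implies \eqref{eq:arm}.
\end{proof}

\begin{lemma}\label{lem:prob}
$\Pr[\mathcal E_i(v)]\le r^{17}/M$.
\end{lemma}

\begin{proof}
We follow the method of \citet{BBS}. We may work on events of overwhelming probability, including $\mathcal R$. Put $\kappa=r^5k^{-1/2}$ and $\rho_\pm=\frac12\pm\kappa$.

\emph{Step 1: directions of the infinite geodesics.}
Follow the $\rho_+$-geodesic from $v_j^+$ for the duration $L=\ell-2\ell'$. It reaches a point $w$ that maximizes
\[
T(v_j^+,w)-\omega_w+B^{\rho_+}(w,w_0)
\]
over the points reachable at that time, where $w_0$ is the one with displacement zero. By Fact~\ref{f:bus}, at displacement $h$ the last term is a sum of $|h|/2$ independent differences of exponentials. Its mean is $-\beta h$, where $\beta=\kappa/(\frac14-\kappa^2)\in[4\kappa,5\kappa]$. By Bernstein's inequality, it is within $r\sqrt{|h|}$ of its mean for all $|h|\le L$, with overwhelming probability.

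By \eqref{eq:R}, the maximand is at most $2L+Cr^8\sqrt k$ when $h\ge-2r^3k$. At the displacement nearest to $-\beta L$, it is at least
\[
2L+\beta^2L/2-Cr^4\sqrt k\ge2L+r^{10}\sqrt k .
\]
So the geodesic has displacement below $-2r^3k$. For all $|j|\le k$, it thus passes at a smaller position than every admissible $u^+$. By symmetry, the $\rho_-$-geodesics pass at larger positions.

\emph{Step 2: comparison.}
Let $-k\le j<j'\le k$. The $\rho_+$-geodesic from $v_{j'}^+$ meets the geodesic from $v_j^+$ to $u^+$. The $\rho_-$-geodesic from $v_j^+$ meets the geodesic from $v_{j'}^+$ to $u^+$. Exchanging the continuations at the meeting points gives
\begin{equation}\label{eq:sand}
B^{\rho_+}(v_{j'}^+,v_j^+)\le G(v_{j'}^+,u^+)-G(v_j^+,u^+)\le B^{\rho_-}(v_{j'}^+,v_j^+).
\end{equation}
By Bernstein's inequality again, for all $|j|\le r^3k'$,
\[
|G(v_j^+,u^+)-G(v_0^+,u^+)|\le C\kappa r^3k'+Cr^{5/2}\sqrt{k'}\le r^3\sqrt{k'}.
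\]
The same statements hold backward in time, with an independent half-plane of rewards. On $\mathcal E_i(v)$, the left side of \eqref{eq:arm} therefore never exceeds its value at $j=0$ by more than $\alpha=3r^3\sqrt{k'}$.

Bound this excess below by \eqref{eq:sand}, using $\rho_+$ for $j>0$ and $\rho_-$ for $j<0$. By Fact~\ref{f:bus}, the two lower bounds are \emph{independent} random walks. Each step is the sum of two independent copies of $\mathrm{Exp}(\frac12+\kappa)-\mathrm{Exp}(\frac12-\kappa)$, a difference of independent exponentials with these rates. Both walks must stay at or below $\alpha$ for $k$ steps.

\emph{Step 3: the random walk.}
Let $Y_j$ be such a walk. Then $\exp(2\kappa Y_j)$ is a martingale that tends to zero. The step density is log-concave, so the overshoot of $\alpha$ is stochastically smaller than a step conditioned to be positive. Optional stopping gives
\[
1\le\Pr[\sup_jY_j>\alpha]\,\exp(2\kappa\alpha)(1+C\kappa).
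\]
Hence $\Pr[\sup_jY_j\le\alpha]\le C\kappa(1+\alpha)\le Cr^8M^{-1/2}$. Moreover,
\[
\Pr[\sup_{j>k}Y_j>0]\le\sum_{j>k}\exp(-\kappa^2j/C),
\]
which is negligible since $\kappa^2k=r^{10}$. So each walk stays at or below $\alpha$ for $k$ steps with probability at most $Cr^8M^{-1/2}$. Squaring proves the lemma.
\end{proof}

The flow depends on the rewards, so we need a count that holds in all locations at once. We obtain it from high moments, as is done for critical percolation \citep{Ng}.

\begin{lemma}\label{lem:count}
With overwhelming probability, the following holds for every $0\le j\le I$, every time, and every interval of $k_j$ positions. At most $M^3$ towns $v$ in the interval satisfy all of $\mathcal E_2(v),\dots,\mathcal E_j(v)$.
\end{lemma}

\begin{proof}
The claim is trivial for $j\le3$. Otherwise, let $K$ be the number of such towns in a given interval, and fix an integer $p$. For a $p$-tuple of towns in the interval, let $\mathcal S_i$ be a maximal subset whose positions are pairwise more than $2r^4k_i$ apart. Put $\nu_i=|\mathcal S_i|$, so that $\nu_j=1$.

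The regions \eqref{eq:region} for $2\le i\le j$ and $v\in\mathcal S_i$ are disjoint. The whole tuple therefore qualifies with probability at most $\prod_{i=2}^j(r^{17}/M)^{\nu_i}$.

To count tuples with given $(\nu_i)$, locate the points of $\mathcal S_i$ to cells of length $k_i$, for $i=j,j-1,\dots,2$ in turn. There are at most two choices for $i=j$. Every point of the tuple is within $2r^4k_i$ of $\mathcal S_i$. So, given the cells at scale $i$, each point of $\mathcal S_{i-1}$ has at most $6pr^4M$ possible cells. At the end, each of the $p$ towns has at most $6pr^4M^2$ possible positions. The number of tuples is thus at most
\[
2(6pr^4M^2)^p\prod_{i=2}^{j-1}(6pr^4M)^{\nu_i}.
\]
Multiplying by the probability and summing over $(\nu_i)$ gives $\E K^p\le2p^I(6pr^{21})^{pI}M^{2p}$. By Markov's inequality, $\Pr[K>M^3]\le M^{-p/2}$ for large $n$. Since $p$ is arbitrary, a union bound finishes the proof.
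\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Assume $\varepsilon<1/10$, and take $I$ so large that $M^{20}\le n^\varepsilon$. Work on $\mathcal R$ and on the event of Lemma~\ref{lem:count}. Fix $1\le j\le I$.

Consider the active towns whose smallest busy scale is $k_i$, for some $i\le j$. By Lemma~\ref{lem:arm}, they satisfy $\mathcal E_2,\dots,\mathcal E_{i-1}$. By Lemmas~\ref{lem:busy} and~\ref{lem:count}, their number is at most
\[
Cr^6Mnk_i^2\cdot M^3/k_{i-1}=Cr^6M^5nk_i .
\]
All other active towns satisfy $\mathcal E_2,\dots,\mathcal E_j$ and have $|s|\le W$. Their number is at most $Cn(1+W/k_j)M^3$. Each active town accounts for at most four active links, namely its own two and its outgoing roads. Hence
\begin{equation}\label{eq:key}
|\A|\le r^7M^5n\,(k_j+W/k_j).
\end{equation}

Taking $j=I$ and using Lemma~\ref{lem:global} gives $|\A|\le n^{7/5+\varepsilon/2}$. By Cauchy--Schwarz,
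\[
|\A|\,\norm{x}^2\ge\norm{x}_1^2=(4n+1)^2 .
\]
So the upper bound on $|\A|$ gives the lower bound on $\norm{x}^2$, and Lemma~\ref{lem:global} gives $|\A|\ge n^{7/5}/(Cr^2)$. That lemma also contains the upper bounds on $\norm{x}^2$ and $W$.

Finally, suppose $W<n^{4/5-\varepsilon}$. Choose $j$ with $k_j\le n^{2/5-\varepsilon/2}<Mk_j$. Then \eqref{eq:key} gives $|\A|\le2r^7M^6n^{7/5-\varepsilon/2}$, contradicting the lower bound on $|\A|$.
\end{proof}

We record one more consequence. Consider $M^{15}$ consecutive positions at one time. By Lemma~\ref{lem:busy}, at most $4r^6M^{11}$ towns there are busy at one of the scales $k_1,\dots,k_4$. By Lemmas~\ref{lem:arm} and~\ref{lem:count}, at most $M^{14}$ others are active. The total is less than $M^{15}/2$, the number of lattice points in these positions. Thus, with overwhelming probability,
\begin{equation}\label{eq:runs}
\text{at no time are }n^\varepsilon\text{ consecutive towns all active.}
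\end{equation}

\subsection{Asymptotic theory}\label{app:est}

We begin with properties of the design. Let $1_v$ be the indicator of the two links of town $v$.

\begin{lemma}\label{lem:design}
Under Assumption~\ref{as:est}, the following hold.
\begin{itemize}
\item[a)] If $g\ge0$ is bounded and Lipschitz and $e$ is a town link, then $\E[-\partial g(c^0)/\partial c_e]\le2\,\E g(c^0)$.
\item[b)] If $g\ge0$ is invariant under a common shift of all town costs, then
\[
\E g(c(\theta),z)\le\exp(4\Lambda|\theta-\theta_0|)\,\E g(c^0,z).
\]
If also $g\le1$, the two expectations differ by at most $C\Lambda|\theta-\theta_0|$.
\item[c)] At $\theta_0$, we have $\E|\V|\ge m/C$ and $\E\sum_{v\in\V}X_v\le2\lambda\Omega$.
\item[d)] Town $v$ is split if and only if $\varphi_v=|\chi_v^\top c|-\lambda X_v$ is negative. At $\theta_0$, we have $\Pr[|\varphi_v|\le\alpha]\le2\alpha$.
\end{itemize}
\end{lemma}

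\begin{proof}
Write the costs of a town as $\bar c_v-w$ and $\bar c_v-w'$. The pair $(w,w')$ has density $\frac12\exp(-\max(w,w')-|w-w'|)$ on $\{\max(w,w')\ge0\}$. Raising one argument by $\alpha\ge0$ multiplies the density by at least $\exp(-2\alpha)$. So lowering one town cost by $\alpha$ multiplies the expectation of a nonnegative function by at most $\exp(2\alpha)$. Differentiating at $\alpha=0$ gives a).

For b), condition on $z$ and subtract $|\theta-\theta_0|$ from all town costs in $c(\theta)$. Relative to $c^0$, each has then been lowered by between $0$ and $2|\theta-\theta_0|$. This gives the inequality. Applying it to $g$ and $1-g$ gives the second claim.

For c), condition on everything but $\Delta_v$. Let $X_v^\infty$ be the flow through $v$ when its dearer link is deleted. That solution is optimal in the full network exactly when $|\Delta_v|\ge\lambda X_v^\infty$. So $v$ is split with conditional probability $1-\exp(-\lambda X_v^\infty)$.

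While $v$ is split, $P\chi_v=\chi_v$. For its cheaper link $e$ and dearer link $e'$, it follows that
\[
P_{ee'}=P_{ee}-1\le0,\qquad P_{ee'}+P_{e'e'}=\tfrac12\,1_v^\top P1_v\ge0 .
\]
By Lemma~\ref{lem:sens}, $x_e$ is nondecreasing and $X_v$ is nonincreasing in $|\Delta_v|$. Hence $X_v^\infty\le X_v\le2x_e\le2X_v^\infty$. Together with $\sum_vX_v=m$, this proves c).

The first claim in d) follows by dividing $X_v$ optimally between the two links. The second holds because $\varphi_v$ increases at rate at least one in $|\Delta_v|$, whose density is at most one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
\emph{Part 1.}
At $\theta_0$, the attribute $z$ is independent of $(c^0,y)$. With sums over town links,
\[
H=\E\sum_eP_{ee},\qquad S=\lambda^2\,\E\sum_ex_e(1-x_e).
\]
Thus $\lambda^2(m-\Omega)\le S\le\lambda^2m$. Since $P_{ee}=-\lambda\,\partial x_e/\partial c_e$, Lemma~\ref{lem:design}a) gives $H\le2\lambda m$. The vectors $\chi_v/\sqrt2$ for $v\in\V$ are orthonormal and lie in the range of $P$. Hence $H\ge\E|\V|\ge m/C$.

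\emph{Part 2.}
By Lemma~\ref{lem:design}b), the bound $\E[z^\top Pz]\ge m/C$ persists at all parameters within $2\Lambda^{-3}$ of $\theta_0$. The mean of a summand in Step~1 therefore vanishes at the true $\theta$ and has slope at least $m/C$ in this range. Each summand is bounded by $2m$. Monotonicity and Chebyshev's inequality give $\eta=|\tilde\theta-\theta|=O_p(N^{-1/2})$.

Condition on the first half of the sample, with $\eta\le1$, and put $\zeta_v=\chi_v^\top z$. Then $\hat\theta-\theta=-\sum_iU_i/\sum_iV_i$, where the summands are i.i.d.\ copies of
\[
U=\sum_{v\in\V(\tilde\theta)}\zeta_v\,\chi_v^\top(c(\theta)+\lambda y),\qquad
V=\sum_{v\in\V(\tilde\theta)}\zeta_v^2 .
\]
Both are bounded by $C\Lambda$.

Suppose first that $\tilde\theta=\theta=\theta_0$. Then $U=\lambda\sum_{v\in\V}\zeta_v\chi_v^\top(y-x)$. The $\zeta_v$ are independent of each other and of $(c^0,y)$, with mean zero and variance two. Also $\operatorname{Var}(\chi_v^\top y\mid c^0)\le X_v$. So Lemma~\ref{lem:design}c) gives $\E U^2\le C\Omega$ and $\E V\ge m/C$.

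In general, Lemma~\ref{lem:sens} shows that $\varphi_v$ and $\chi_v^\top(c+\lambda x)$ change by at most $C\Lambda\eta$ between $\theta$ and $\tilde\theta$. By Lemma~\ref{lem:design}b) and d), $\V(\tilde\theta)\ne\V(\theta)$ with probability at most $C\Lambda^2\eta$. The conditional mean $\E[U\mid Z]$ vanishes when the two sets agree, and its absolute value is always at most $C\Lambda^2\eta$. Using Lemma~\ref{lem:design}b) once more,
\[
|\E U|\le C\Lambda^4\eta^2,\qquad \E U^2\le C\Omega+C\Lambda^4\eta,\qquad
\E V\ge m/C-C\Lambda^3\eta-C/\Lambda .
\]
Now $\Omega\ge m^2/\Lambda\ge1/\Lambda$ and $N\ge\Lambda^{10}$. Hence the sample mean of $U$ is $O_p(\sqrt{\Omega/N})$. The sample mean of $V$ is at least $m/C$ with probability tending to one. This proves Part~2.

\emph{Part 3.}
Let $Q_x$ be the law of the Markov route for a flow $x$. We first bound its Hellinger distance to $Q_{x'}$. Consider $x^\alpha=(1-\alpha)x+\alpha x'$ for $0<\alpha<1$. The score of $Q_{x^\alpha}$ is a sum of martingale differences, one for each node visited. A node with outflow $X$ and transition probabilities $p_e=x^\alpha_e/X$ contributes
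\[
X\sum_e\frac{\dot p_e^2}{p_e}=\sum_e\frac{(\dot x_e^\alpha)^2}{x_e^\alpha}-\frac{\dot X^2}{X}
\]
to the Fisher information. The total is at most $\sum_e(x_e-x_e')^2/[\min(\alpha,1-\alpha)(x_e+x_e')]$. Integrating half its square root over $\alpha$ gives, for any $\tau>0$,
\[
\bigl\lVert\sqrt{Q_x}-\sqrt{Q_{x'}}\bigr\rVert^2\le2\sum_e\frac{(x_e-x_e')^2}{x_e+x_e'}
\le12\sum_e\Bigl(\sqrt{x_e+\tau}-\sqrt{x_e'+\tau}\Bigr)^2+2\Lambda\tau .
\]
The last step separates the links with $x_e+x_e'\le\tau$ from the rest.

Take $\tau=N^{-2}$, $x=x(\theta_0)$ and $x'=x(\theta_0+\delta)$, with $0<\delta\le\Lambda^{-3}$. By Lemma~\ref{lem:sens} and Cauchy--Schwarz, the last sum is at most
\[
\frac{\delta}{4\lambda^2}\int_{\theta_0}^{\theta_0+\delta}\sum_e\frac{(Pz)_e^2}{x_e+\tau}\,d\theta .
\]
At $\theta_0$ we have $\E[(Pz)_e^2\mid c^0]\le P_{ee}$. By Lemma~\ref{lem:design}b), the integrand has mean at most $C\mathcal J$.

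The law of $Z$ is the same under both parameters. The squared Hellinger distance between the two laws of the sample is therefore at most $CN\delta^2\mathcal J+2\Lambda/N$. Let $\delta$ be a small multiple of $(N\mathcal J)^{-1/2}$. This is at most $\Lambda^{-3}$, because $\mathcal J\ge H/2\ge1/C$. The total variation distance is then at most $1/2$. Any estimator thus errs by at least $\delta/2$, with probability at least $1/4$, at one of the two parameters.

For a town link, apply Lemma~\ref{lem:design}a) to $g=\log(1+x_e/\tau)$. This gives
\[
\E\frac{P_{ee}}{x_e+\tau}\le2\lambda\log(1+1/\tau)\Pr[x_e>0],
\]
and summing over town links completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Since $\sum_vX_v^2\le2\norm{x}^2$, Theorem~\ref{thm:grid} gives $\Omega\le Cn^{3/5+\varepsilon}$ and $\E|\A|\le Cn^{7/5+\varepsilon}$. Parts 1 and 2 follow from Theorem~\ref{thm:est}. For Part~3, it remains to bound the contribution of the roads to $\mathcal J$. Roads have no shocks of their own, so we use those of nearby towns.

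\emph{Step 1: the effect of one reward.}
We first show a ripple inequality of the kind studied by \citet{GV}:
\[
|1_w^\top P1_v|\le1_v^\top P1_v\qquad\text{for all towns }v,w .
\]
Decompose the circulation $u=P1_v$ as $\sum_j\alpha_j\gamma_j$, where $\alpha_j>0$ and the $\gamma_j$ are signed simple cycles that agree in sign with $u$. Each $\gamma_j$ is in the range of $P$, so $1_v^\top\gamma_j=u^\top\gamma_j>0$. For a simple cycle, $1_w^\top\gamma_j\in\{-1,0,1\}$ for every $w$. Hence $|1_w^\top u|\le\sum_j\alpha_j=1_v^\top u$.

By Lemma~\ref{lem:sens}, $X_v$ does not decrease when $\omega_v$ rises, or when $\omega_v$ and $\omega_w$ rise equally. For $w\ne v$, the event $\omega_v\ge\omega_w$ has probability $1/2$, and given this event, $\omega_v-\omega_w$ is standard exponential. Therefore, for all $v$ and $w$,
\begin{equation}\label{eq:zero}
\Pr[X_v>0\mid\omega_w=0]\le2\Pr[X_v>0].
\end{equation}

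\emph{Step 2: road flows from town flows.}
List the roads between two consecutive times as $\dots,e_j,e_{j+1},\dots$ in order of position. Treat roads outside the grid as inactive. Consecutive roads share a town $v_j$, and conservation gives $x_{e_j}+x_{e_{j+1}}=X_{v_j}$. Thus, when $e_j,\dots,e_{j+i-1}$ are in the grid,
\[
\psi_{ji}:=x_{e_j}-(-1)^ix_{e_{j+i}}=d_{ji}^\top x,\qquad
d_{ji}=\sum_{l=0}^{i-1}(-1)^l1_{v_{j+l}} .
\]
The same identity holds for circulations. If $e_{j+i}$ is inactive, it follows that $\psi_{ji}=x_{e_j}$ and $d_{ji}^\top Pd_{ji}=P_{e_je_j}$.

Let $\tau=N^{-2}$, $g_{ji}=\log(1+(\psi_{ji})_+/\tau)$ and $\partial_{ji}=\sum_{l<i}(-1)^l\partial/\partial\omega_{v_{j+l}}$. By Lemma~\ref{lem:sens}, almost surely
\[
\lambda\,\partial_{ji}g_{ji}=\frac{d_{ji}^\top Pd_{ji}}{\psi_{ji}+\tau}\,1\{\psi_{ji}>0\}\ge0 .
\]
On the event \eqref{eq:runs}, each active road is followed by an inactive one within $3n^\varepsilon$ places. Inactive roads have $P_{ee}=0$. On that event, therefore,
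\begin{equation}\label{eq:road}
\frac{P_{e_je_j}}{x_{e_j}+\tau}\le\lambda\sum_{i\le3n^\varepsilon}\partial_{ji}g_{ji}.
\end{equation}

\emph{Step 3: integration by parts.}
For an exponential reward, $\E[\partial g/\partial\omega_w]=\E g-\E[g\mid\omega_w=0]$. We have $0\le g_{ji}\le C\log n$, and $g_{ji}$ vanishes unless $e_j$ or $e_{j+i}$ starts at an active town. Let $p_j$ be the probability that $e_j$ starts at an active town. By \eqref{eq:zero},
\[
\E[\partial_{ji}g_{ji}]\le Ci\,(p_j+p_{j+i})\log n .
\]
Sum \eqref{eq:road} over all roads. The event \eqref{eq:runs} contributes at most $Cn^{2\varepsilon}\,\E|\A|\log n$. Its complement contributes at most $\Lambda N^2$ times its probability, which tends to zero since $N\le\Lambda^q$. Hence $\mathcal J\le n^{7/5+4\varepsilon}$ for large $n$. As $\varepsilon$ is arbitrary, Part~3 follows from Theorem~\ref{thm:est}.
\end{proof}

\end{document}
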